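# Varying Index Coefficient Models with Bi-Lipschitz Links: Polynomial-Time Estimation and a Conditional Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a varying index coefficient model can be fitted in polynomial time if the multipliers $X$ depend in an unknown way on the $p$ index covariates $Z$. We consider a fixed number $d$ of coefficient functions, with bounded responses, multipliers and coefficient functions. The links are unknown and increasing, and their slopes vary by a factor of at most $\lambda$. Let $\kappa$ bound the condition number of $E(XX^T\mid Z)$.

If $(\sqrt\kappa-1)(\sqrt\lambda-1)<2$, a sequence of convex programs started at zero estimates the coefficient functions at the minimax rate, up to logarithmic factors, for $p$ polynomial in $n$. No condition on the law of $Z$ is needed. For $\ell_1$-bounded indices, where $p\gg n$ is allowed, sub-Gaussian coordinates suffice.

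If $(\sqrt\kappa-1)(\sqrt\lambda-1)>2$, we assume the $k$-part bipartite planted clique conjecture. For every $d\ge2$ we then find $\ell_1$-bounded classes on which the minimax risk decays polynomially but no polynomial-time estimator is uniformly consistent. Without any conjecture, and for large enough $d$, statistical query algorithms with polynomially many queries need a sample size of nearly $p^2$ to detect an interaction above the same curve.

*Some Key Words:* Interactions, Isotron, minimax rate, overlap, planted clique, statistical queries

## 1 Introduction

A group of covariates may strongly modify the effect of another covariate even though each member contributes little. To describe such interactions, Ma and Song (2015) introduced the varying index coefficient model (VICM)

$$E(Y\mid X,Z)=\sum_{l=1}^d m_l(Z^T\beta_l)X_l=X^T\mu(Z),\tag{1}$$

where $X\in\mathbb R^d$, $Z\in\mathbb R^p$, and both the links $m_l$ and the vectors $\beta_l$ are unknown. They require of the dependence between $X$ and $Z$ essentially only that the eigenvalues of

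$$Q(z)=E(XX^T\mid Z=z)$$

stay away from zero and infinity. This freedom matters in observational studies. Their theory treats fixed $p$ and concerns the global minimizer of a nonconvex profile least squares criterion. When an index combines many weak covariates, it is not clear that any estimator of comparable accuracy can be computed.

Na, Yang, Wang and Kolar (2019) raised this question. They answered it positively when $X$ is independent of $Z$ and the density of $Z$ is known. For the related additive index models, Peng, Zhu and Xie (2026) prove convergence of first-order methods to stationary points.

Some restriction on the links is to be expected, since general links produce computational gaps even for one Gaussian index (Damian et al., 2024). The classical restriction is monotonicity. For $d=1$ and $X\equiv1$, the Isotron learns any nondecreasing Lipschitz link in polynomial time under any bounded design (Kalai and Sastry, 2009; Kakade et al., 2011).

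We show that monotonicity is no longer enough once there are two indices, and we locate the boundary. Let the slopes of the links lie in $[1,\lambda]$, and let $Q(z)$ have condition number at most $\kappa$. The decisive inequality is

$$(\sqrt\kappa-1)(\sqrt\lambda-1)<2.\tag{2}$$

For fixed $d$, and under the boundedness conditions of Appendix A.1, we prove the following.

1. Up to logarithmic factors, the minimax rate does not depend on $\kappa$ (Theorem 1).
2. Under (2), that rate is attained in polynomial time, up to logarithmic factors. The procedure needs neither a starting value nor a model for $Q$ (Theorem 2).
3. If (2) is strictly reversed, then for every $d\ge2$ polynomial-time estimators are inconsistent on certain $\ell_1$-bounded classes where consistent estimation is possible. This is conditional on a planted clique conjecture of Brennan and Bresler (2020) (Theorem 3).
4. For large enough $d$, an unconditional statistical query lower bound starts at the same curve. If all nondecreasing Lipschitz links are allowed, such a bound holds for every $\kappa>1$, with an arbitrarily large exponent (Theorem 4).

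As an illustration, let $X=(1,T)^T$, where $T=\pm1$ is a treatment with unknown propensity $\pi(z)$. The eigenvalues of $Q(z)$ are $2\pi(z)$ and $2\{1-\pi(z)\}$, so (2) becomes the overlap condition

$$\sup_z\left|\pi(z)-\tfrac12\right|<\frac{\sqrt\lambda}{1+\lambda}.$$

For $\lambda=4$, the critical range of propensities is $[0.1,0.9]$. The hard instances of Theorem 3 belong to this submodel.

Several ingredients come from earlier work. Inequality (2) is the condition of Strang (1962) for positivity of the symmetrized product of two positive matrices; see also Gustafson (1968). Our algorithm is a multi-index version of the Isotron, and the comparison link in its analysis adapts an argument of Kakade et al. (2011). Link fitting under two-sided slope constraints is studied by Hu, Tian and Yang (2024). The reduction uses Gaussianization (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018) and the Bernoulli rotations of Brennan and Bresler (2020). The query bound follows Feldman et al. (2017) and Diakonikolas, Kane and Stewart (2017).

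To our knowledge, the guarantee under unknown dependence and the threshold itself are new. The main step for the threshold is to construct models that hide their indices everywhere above the curve.

Section 2 gives the estimator and its risk. Section 3 gives the computational lower bounds, and Section 4 lists what remains open. The conditions and all proofs are in the Appendix.

## 2 Profile Estimation by Convex Programs

Let $(Y_i,X_i,Z_i)$, $1\le i\le n$, be i.i.d., with $n\ge3$. Write $\mathcal P$ for the class of laws satisfying (1) and Conditions (C1)–(C4) in the Appendix. Besides $d,p,\kappa,\lambda$, this class involves a bound $M$ and a radius $B\in[1,\infty]$ with $\|\beta_l\|_1\le B$. When $B=\infty$, nothing is assumed about $Z$ beyond boundedness of the coefficient functions.

The vectors $\beta_l$ are not normalized. Their lengths and signs absorb the scale and direction of each link, and $\beta_l=0$ means that $X_l$ has no interaction with $Z$. We measure risk by

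$$R(\widehat\mu,P)=E\|\widehat\mu-\mu\|^2,\qquad \|h\|^2=\int|h(z)|^2\,dP_Z(z),$$

and put

$$\rho_n=\min\left\{\frac{p\log n}{n}+n^{-2/3},\ B\log n\sqrt{\frac{\log(2p)}{n}}\right\}.$$

**Theorem 1.** *Let $\kappa\ge1$, $\lambda>1$ and $M\ge2\sqrt d$. There are constants $c,C>0$, depending only on $(d,\kappa,\lambda,M)$, such that*

$$c\left[\min\left\{1,\frac pn,\frac B{\sqrt n}\right\}+n^{-2/3}\right]\le\inf_{\widehat\mu}\sup_{P\in\mathcal P}R(\widehat\mu,P)\le C\min\{1,\rho_n\}.$$

For $p$ polynomial in $n$, the two sides differ by at most a factor of order $(\log n)^{3/2}$. The upper bound is attained by global least squares, which we now replace by a computable procedure.

Let $\mathcal G$ be the convex set of functions $g:\mathbb R\to\mathbb R$ with $g(0)=0$ and all difference quotients in $[1,\lambda]$. Let $\mathcal U$ be the set of affine functions $u(z)=\alpha+z^Tb$ with $\|b\|_1\le B$, and put

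$$\mathcal U_n=\{u\in\mathcal U:\max_i|u(Z_i)|\le M\}.$$

Write $[x]$ for $x$ truncated to $[-M,M]$. Start from $u_1^{(1)}=\dots=u_d^{(1)}=0$, and repeat the following steps for $t=1,\dots,n^2$.

*Link step.* Choose $(g_1^{(t)},\dots,g_d^{(t)})\in\mathcal G^d$ to minimize

$$\frac1n\sum_{i=1}^n\Big\{Y_i-\sum_{l=1}^d g_l\big(u_l^{(t)}(Z_i)\big)X_{il}\Big\}^2 .$$

Put $h_l^{(t)}(z)=g_l^{(t)}([u_l^{(t)}(z)])$ and $e_i^{(t)}=Y_i-X_i^Th^{(t)}(Z_i)$.

*Index step.* For each $l$, choose $u_l^{(t+1)}\in\mathcal U_n$ to minimize

$$\frac1n\sum_{i=1}^n\Big\{u(Z_i)-u_l^{(t)}(Z_i)-n^{-1}e_i^{(t)}X_{il}\Big\}^2 .$$

The estimator $\widehat\mu$ is the iterate $h^{(t)}$ with the smallest residual sum of squares.

The link step involves only the values of $g_l$ at zero and at $n$ points, between which we interpolate linearly. Both steps are therefore convex quadratic programs of polynomial size. Any feasible point whose objective is within $n^{-4}$ of the minimum may be used.

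**Theorem 2.** *Under Conditions (C1)–(C4) in the Appendix and inequality (2), the polynomial-time estimator $\widehat\mu$ satisfies*

$$\sup_{P\in\mathcal P}R(\widehat\mu,P)\le C\rho_n,$$

*where $C$ depends only on $(d,\kappa,\lambda,M)$.*

**Remark 1.** The index step is not a gradient step for the profile criterion. It omits the derivative of the link from the estimating equation, as does the simple score estimator of Balabdaoui, Groeneboom and Hendrickx (2019). An error in the indices is turned once by the slopes of the links and once more by $Q(z)$. Inequality (2) says exactly that these two turns total less than a right angle, so the step cannot point away from the truth.

Without a condition on $Z$, the vectors $\beta_l$ need not be identified. A quantitative identification condition transfers the bound to their directions. Let $\widehat\beta_l$ be the slope vector of the selected $u_l^{(t)}$, and interpret an angle with the zero vector as $\pi/2$.

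**Corollary 1.** *In addition to the conditions of Theorem 2, suppose that*

$$E\operatorname{Var}(Z^T\beta_l\mid Z^Tb)\ge c_Z|\beta_l|^2\sin^2\angle(b,\beta_l)$$

*for all $b$ and $l$, with $c_Z>0$. Then $E\sum_l|\beta_l|^2\sin^2\angle(\widehat\beta_l,\beta_l)\le C\rho_n/c_Z$.*

## 3 Computational Limits

### 3.1 Polynomial-time estimators

Algorithms may be randomized and, as is customary for such reductions, may use real arithmetic and Gaussian sampling. A polynomial-time estimator must return a function that can be evaluated in polynomial time. We use the following case of Conjecture 2.3 of Brennan and Bresler (2020).

**Conjecture 1** ($k$-part bipartite planted clique). *Divide the $N=kL$ rows of a matrix $A\in\{0,1\}^{N\times p}$ into $k$ known blocks of $L$ rows. Under $H_0$, its entries are independent fair bits. Under $H_1$, one row from each block and a set of $k'$ columns are chosen uniformly, and the entries at their intersections are set to one. Suppose that $N$ and $p$ are polynomial in each other, $k=o(\sqrt N)$ and $k'=o(\sqrt p)$. Then no polynomial-time test has error probabilities summing to at most $1/3$ for all large $N$.*

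**Theorem 3.** *Assume Conjecture 1. Let $d\ge2$ and $(\sqrt\kappa-1)(\sqrt\lambda-1)>2$. There are $M_0,c_0,c_1>0$, depending only on $(d,\kappa,\lambda)$, such that the following statements hold for $M\ge M_0$, $0<\epsilon<1/4$, $B=n^{1/4+\epsilon}$ and $p=2n^{13}$.*

*(i) No polynomial-time test of $\mu=0$ against $\sum_l\operatorname{Var}\mu_l(Z)\ge c_0$ has maximal error probabilities over $\mathcal P$ summing to at most $1/4$ for all large $n$.*

*(ii) Every polynomial-time estimator $\widetilde\mu$ satisfies $\limsup_n\sup_{P\in\mathcal P}R(\widetilde\mu,P)\ge c_1$.*

*Both statements remain true if $X_1\equiv1$ and $Y,X_2,\dots,X_d$ take values $\pm1$.*

**Remark 2.** On these classes the minimax risk is $O\{n^{-1/4+\epsilon}(\log n)^{3/2}\}$ for every $\kappa$. Below the curve, Theorem 2 attains this bound. Thus a polynomial-time procedure needs a sample size of about $B^2$ below the curve and, under the conjecture, at least about $B^4$ above it.

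### 3.2 Statistical query algorithms

A statistical query algorithm with sample size $n$ adaptively submits $[0,1]$-valued functions $\phi$ of one observation. For each, it receives a number within

$$\max\left\{1/n,\ \sqrt{P\phi(1-P\phi)/n}\right\}$$

of the mean $P\phi$ (Feldman et al., 2017). It solves a testing problem if it is correct with probability at least $2/3$ under every law in the problem and for all valid answers. Its computation between queries is unrestricted.

Here we take $B=\infty$, $EZ=0$ and $\operatorname{Cov}(Z)=I_p$. We again test $\mu=0$ against $\sum_l\operatorname{Var}\mu_l(Z)\ge c_0$.

**Theorem 4.** *In each of the following cases there are $M,c_0,\epsilon'>0$, not depending on $p$, such that for large $p$ every statistical query algorithm solving this problem makes at least $\exp(p^{\epsilon'})$ queries.*

*(i) $(\sqrt\kappa-1)(\sqrt\lambda-1)>2$, $d\ge d_0(\kappa,\lambda)$ and $n\le p^{2-\epsilon}$, for a fixed $\epsilon>0$.*

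*(ii) $\kappa>1$, $d>\{(\kappa+1)/(\kappa-1)\}^2$ and $n\le p^K$, for a fixed integer $K\geq 1$, with (C1) replaced by the requirement that the links be nondecreasing and 1-Lipschitz.*

**Remark 3.** In case (i), Theorem 1 gives consistent estimation as soon as $n\gg p\log p$. Case (ii) shows that the Isotron guarantee does not extend to the VICM in the query model, however mild the dependence is. Two indices suffice when $\kappa>3+2\sqrt2$.

## 4 Discussion

The eigenvalue condition of Ma and Song is enough for statistical purposes, but its constants matter for computation. For links with slopes in $[1,\lambda]$, and under Conjecture 1, the critical condition number is $\{(\sqrt\lambda+1)/(\sqrt\lambda-1)\}^2$ for every $d\ge2$. This is a worst-case statement about the class, and particular designs above the curve may be easy.

We have not treated equality in (2), unbounded data or growing $d$. Above the curve we give only lower bounds on the polynomial-time sample size. Without an $\ell_1$ constraint, our lower bound concerns query algorithms and requires $d\ge d_0$. Corollary 1 does not give root-$n$ inference for the indices.

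## Appendix

### A.1 Assumptions

We write $|\cdot|$ for the Euclidean norm, $\mathbb P_n$ for the empirical measure and $\varphi$ for the standard normal density. Constants $c,C$ depend only on $(d,\kappa,\lambda,M)$ unless stated otherwise. Here $\kappa,\lambda,M\ge1$.

(C1) For each $l$ and all $u>v$, $\;u-v\le m_l(u)-m_l(v)\le\lambda(u-v)$.

(C2) Almost surely, the smallest eigenvalue of $Q(Z)$ is at least $1/M$, and the ratio of its largest to its smallest eigenvalue is at most $\kappa$.

(C3) Almost surely, $|Y|\le M$, $|X|\le M$ and $|\mu(Z)|\le M$.

(C4) If $B<\infty$, then $\|\beta_l\|_1\le B$ for all $l$, and $E\exp(Z_j^2/M^2)\le2$ for all $j$.

In every lower bound below, the eigenvalues of $Q(Z)$ lie in a fixed interval whose endpoints have ratio at most $\kappa$. The results therefore also hold if $\kappa$ is the ratio $C_Q/c_Q$ in Condition (C4) of Ma and Song's working paper.

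### A.2 Proofs of Theorems 1 and 2

**Lemma A.1** (Strang, 1962; Gustafson, 1968). *Let*

$$\gamma=\cos\left(\arcsin\frac{\kappa-1}{\kappa+1}+\arcsin\frac{\lambda-1}{\lambda+1}\right).$$

*Then $\gamma>0$ if and only if (2) holds. If $Q$ and $D$ are positive definite with condition numbers at most $\kappa$ and $\lambda$, then $x^TQDx\ge\gamma|x||QDx|$ for all $x$.*

*Proof.* A positive multiple of $Q$ equals $I+E$ with $\|E\|_{\rm op}\le(\kappa-1)/(\kappa+1)$. So $Q$ turns any vector by at most the first angle. Likewise $D$ turns it by at most the second, and angles obey the triangle inequality.

The two angles total less than $\pi/2$ exactly when $(\kappa-1)/(\kappa+1)<2\sqrt\lambda/(\lambda+1)$. This rearranges to $\kappa(\sqrt\lambda-1)^2<(\sqrt\lambda+1)^2$, which is (2). ∎

Put

$$u_l^0(z)=z^T\beta_l-m_l^{-1}(0),\qquad g_l^0(u)=m_l\big(u+m_l^{-1}(0)\big),\qquad \psi_l=(g_l^0)^{-1}.$$

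Then $g_l^0\in\mathcal G$ and $|u_l^0(Z)|\le|\mu_l(Z)|\le M$. Hence $u_l^0\in\mathcal U_n$ almost surely, and $\mu$ agrees almost everywhere with a member of

$$\mathcal H=\big\{z\mapsto\big(g_l([u_l(z)])\big)_{l\le d}:\ g_l\in\mathcal G,\ u_l\in\mathcal U\big\}.$$

For $h\in\mathcal H$, define $\Delta_h=(u_l^0-\psi_l\circ h_l)_{l\le d}$ and

$$f_h=(Y-X^Th)\,X^T\Delta_h,\qquad \ell_h=(Y-X^Th)^2-(Y-X^T\mu)^2,$$

with all functions evaluated at $Z$. Since $P\ell_h=E(h-\mu)^TQ(h-\mu)$,

$$M^{-1}\|h-\mu\|^2\le P\ell_h\le M^2\|h-\mu\|^2.\tag{A.1}$$

By (C1), $\mu(z)-h(z)=D(z)\Delta_h(z)$ for a diagonal matrix $D(z)$ with entries in $[1,\lambda]$. Under (2), Lemma A.1 therefore gives

$$Pf_h=E\,\Delta_h^TQD\Delta_h\ge\frac{\gamma}{\lambda M}\|h-\mu\|^2.\tag{A.2}$$

**Lemma A.2.** *For $\eta>0$, let*

$$W=\sup_{h\in\mathcal H}\ \max_{F\in\{f,\ell\}}\big\{|(\mathbb P_n-P)F_h|-\eta\|h-\mu\|^2\big\}.$$

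*Then $W\ge0$ and $EW\le C_\eta\rho_n$.*

*Proof.* Both choices of $F$ satisfy $F_\mu=0$, $|F_h|\le C$ and $|F_h-F_{h'}|\le C|h(Z)-h'(Z)|$. Thus $0\le W\le C$, and each of the two bounds in $\rho_n$ needs proof only when it is less than one. The restriction of $\mathcal G$ to $[-M,M]$ has sup-norm entropy at most $C/\epsilon$.

*First bound.* Put $\rho=p\log n/n+n^{-2/3}$. Truncated affine functions form a VC-subgraph class of index $O(p)$. So for $\epsilon\le 1$, the $L_2$ entropy of $\{F_h\}$ is at most $C\{p\log(e/\epsilon)+1/\epsilon\}$, uniformly over probability measures (van der Vaart and Wellner, 1996, Section 2.6). For $\sqrt\rho\le\delta\le C$, the uniform entropy integral therefore satisfies

$$J(\delta)\le C\big(\delta\sqrt{p\log n}+\sqrt\delta\big)\le C\delta\sqrt{n\rho}.$$

Let $S_\delta=\sup_{\|h-\mu\|\le\delta}|(\mathbb P_n-P)F_h|$. For a bounded class with second moments at most $C\delta^2$, Theorem 2.1 of van der Vaart and Wellner (2011) gives

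$$ES_\delta\le C\left\{\frac{J(\delta)}{\sqrt n}+\frac{J(\delta)^2}{n\delta^2}\right\}\le C\delta\sqrt\rho .$$

By the inequality of Bousquet (2002), with probability at least $1-e^{-x}$,

$$S_\delta\le C\big(\delta\sqrt\rho+\delta\sqrt{x/n}+x/n\big).$$

Apply this at $\delta_j=2^j\sqrt\rho$, with $x+j$ in place of $x$, for the $O(\log n)$ values of $j\ge0$ needed to cover $\mathcal H$. Note that $j/n\le C\rho$. For a given $h$, the first $\delta_j\ge\|h-\mu\|$ is at most $2\|h-\mu\|+\sqrt\rho$. So with probability at least $1-2e^{-x}$, simultaneously for all $h$,

$$|(\mathbb P_n-P)F_h|\le\eta\|h-\mu\|^2+C_\eta(\rho+x/n).$$

Integration over $x$ gives $EW\le C_\eta\rho$.

*Second bound.* Let $B<\infty$; we may assume $\log p\le n$. Put $S^2=1+\max_j\mathbb P_nZ_j^2$. By (C4), $E\exp(n\mathbb P_nZ_j^2/M^2)\le2^n$, and hence $ES^2\le C$.

Maurey's sampling bound shows that $\{z^Tb:\|b\|_1\le B\}$ has $L_2(\mathbb P_n)$ entropy at most $\lceil B^2S^2/\epsilon^2\rceil\log(2p+1)$. For a fixed function $v$, the curve $\alpha\mapsto[\alpha+v]$ is monotone and has $L_1(\mathbb P_n)$ length $2M$. It is therefore covered by $C/\epsilon^2$ balls of $L_2(\mathbb P_n)$ radius $\epsilon$.

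It follows that $\{F_h\}$ has empirical entropy at most $CB^2S^2\log(2p)/\epsilon^2$. Symmetrization and Dudley's integral, truncated at $n^{-1/2}$, yield

$$E\sup_h|(\mathbb P_n-P)F_h|\le CB\log n\sqrt{\log(2p)/n}.\qquad∎$$

Take $\eta\le1/(2M)$. By (A.1), whenever $h,h'\in\mathcal H$ and $\mathbb P_n\ell_h\le\mathbb P_n\ell_{h'}+1/n$,

$$\|h-\mu\|^2\le C\big(\|h'-\mu\|^2+W+1/n\big).\tag{A.3}$$

**Proof of Theorem 1.** For the upper bound, let $h$ minimize the mean squared residual over $\mathcal H$ to within $1/n$, and use (A.3) with $h'=\mu$. The loss is also bounded by a constant.

For the lower bound, take $X$ uniform on $\{\pm1\}^d$ and independent of $Z$. Take $\mu_l=0$ for $l\ge2$, and let $Y=\pm1$ have conditional mean $\mu_1(Z)X_1$. We apply Assouad's lemma (Tsybakov, 2009, Section 2.7) to two families.

First, let $k$ be the largest power of two not exceeding $\min\{p,n,B\sqrt n\}$. Let $Z$ be a uniform row of a $k\times k$ Hadamard matrix $H$, padded with zeros. Take

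$$m_1(u)=u,\qquad \beta_1=aH^T\omega/k,\qquad \omega\in\{\pm1\}^k,\qquad a=c\sqrt{k/n}.$$

Then $\mu_1=a\omega_j$ on row $j$, and $\|\beta_1\|_1\le a\sqrt k\le B$. Changing one sign costs Kullback–Leibler divergence $O(na^2/k)=O(c^2)$. The risk is thus at least a constant multiple of $k/n$.

Second, let $Z_1$ be uniform on $[0,1]$, let the other coordinates vanish, and take $Z^T\beta_1=Z_1/(2\lambda)$. Divide $[0,1/(2\lambda)]$ into $k=\lceil n^{1/3}\rceil$ equal intervals. On each, add to the link $(1+\lambda)u/2$ a triangular bump of height $\pm c/k$. For small $c$, (C1) holds, and changing one sign costs divergence $O(nc^2/k^3)$. The risk is at least a constant multiple of $k^{-2}$. ∎

**Proof of Theorem 2.** Fix $t$, and abbreviate $g_l=g_l^{(t)}$. Define the comparison link

$$\widetilde g_l(u)=g_l(u)+u-\psi_l(g_l(u)).$$

It vanishes at zero. Each of its difference quotients has the form $1+a(1-b)$, with $a\in[1,\lambda]$ and $b\in[1/\lambda,1]$, and so lies in $[1,\lambda]$. Hence $\widetilde g_l\in\mathcal G$.

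The links $g+n^{-2}(\widetilde g-g)$ are feasible for the link step, and they cannot lower its objective by more than $n^{-4}$. Expanding the square gives

$$\mathbb P_n\Big[e^{(t)}\sum_lX_l\big(u_l^{(t)}-\psi_l\circ h_l^{(t)}\big)\Big]\le Cn^{-2}.$$

Consequently,

$$\mathbb P_nf_{h^{(t)}}\le G_t+Cn^{-2},\qquad G_t=\mathbb P_n\Big[e^{(t)}\sum_lX_l\big(u_l^0-u_l^{(t)}\big)\Big].\tag{A.4}$$

The index step is analyzed as in Zinkevich (2003). Put $V_t=\sum_l\mathbb P_n(u_l^{(t)}-u_l^0)^2\le4dM^2$. The exact step is an $L_2(\mathbb P_n)$ projection onto a convex set containing $u_l^0$, so it does not increase the distance to $u_l^0$. An $n^{-4}$-optimal solution lies within $n^{-2}$ of that projection. Since $e_i^{(t)}X_{il}$ is bounded,

$$V_{t+1}\le V_t-\frac2nG_t+\frac C{n^2}.$$

Summing over $t\le n^2$ gives $n^{-2}\sum_tG_t\le C/n$. By (A.4), some $t$ has $\mathbb P_nf_{h^{(t)}}\le C/n$.

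Take $\eta=\gamma/(2\lambda M)$ in the definition of $W$. For that $t$, (A.2) gives $\|h^{(t)}-\mu\|^2\le C(W+1/n)$. The residual sum of squares of $\widehat\mu$ is no larger than that of $h^{(t)}$, so (A.3) gives the same bound for $\widehat\mu$. Lemma A.2 completes the proof. ∎

**Proof of Corollary 1.** Fix the sample. Since $\widehat\mu_l(Z)$ is a function of $Z^T\widehat\beta_l$,

$$\|\widehat\mu_l-\mu_l\|^2\ge E\operatorname{Var}\{m_l(Z^T\beta_l)\mid Z^T\widehat\beta_l\}\ge E\operatorname{Var}(Z^T\beta_l\mid Z^T\widehat\beta_l).$$

The last step uses (C1) and the expression of a variance as half the mean squared difference of two independent copies. Now apply the assumed condition and Theorem 2. ∎

### A.3 Proofs of Theorems 3 and 4

The next lemma turns the failure of (2) into a model whose indices have mean zero given the treatment and the response.

**Lemma A.3.** *Suppose $(\sqrt\kappa-1)(\sqrt\lambda-1)>2$. There are odd links $m_1,m_2$ satisfying (C1), a number $\delta<(\kappa-1)/(\kappa+1)$, and a finitely supported law of $(T,Y,U)$ on $\{\pm1\}^2\times\mathbb R^2$ with the following properties.*

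*(a) $U$ is symmetric, $0<|U|\le1$, and $|m_1(U_1)|+|m_2(U_2)|\le1/2$.*

*(b) $E(Y\mid T,U)=m_1(U_1)+Tm_2(U_2)$ and $|E(T\mid U)|\le\delta$.*

*(c) $(T,Y)$ is uniform on $\{\pm1\}^2$, and $E(U\mid T,Y)=0$.*

*Proof.* By the hypothesis, we can choose $s$ with

$$\frac{\sqrt\kappa+1}{\sqrt\kappa-1}<s<\sqrt\lambda,$$

and then $b>1$ with $bs^2<\lambda$. Put $\delta=2s/(1+s^2)$. Then $(1+\delta)/(1-\delta)=\{(s+1)/(s-1)\}^2<\kappa$.

Let $\omega,\sigma$ be independent fair signs. For large $R$ and small $a>0$, independently choose between

$$U=\omega a\,(s,\sigma)\ \text{ with probability }\frac{R^2}{1+R^2},\qquad U=\omega Ra\,(1,\sigma s)\ \text{ with probability }\frac1{1+R^2}.$$

Let the links be odd and piecewise linear, with slope one beyond their last knots, and with

$$m_1(as)=bas,\qquad m_1(Ra)=bRas^2,\qquad m_2(a)=bas^2,\qquad m_2(Ras)=bRas.$$

As $R\to\infty$, each remaining slope tends to $b$ or $bs^2$. So (C1) holds for large $R$, and (a) then holds for small $a$.

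Set $P(T=t\mid U)=(1-\delta\sigma t)/2$, and define $Y$ by (b). Symmetry in $\sigma$ gives $P(T=t)=1/2$. Symmetry in $\omega$ gives $E(Y1_{T=t})=0$ and $E(U1_{T=t})=0$. It remains to show that $E(UY1_{T=t})=0$.

Put $x=\sigma t$. At the first scale,

$$m_1+tm_2=b\omega as(1+xs),\qquad (U_1,tU_2)=\omega a(s,x).$$

At the second scale,

$$m_1+tm_2=b\omega Ras(s+x),\qquad (U_1,tU_2)=\omega Ra(1,xs).$$

The probabilities of the two scales cancel the factor $R^2$ between them. Moreover,

$$(1+xs)(s,x)+(s+x)(1,xs)=(1+s^2)(\delta+x)(1,1).$$

Thus both coordinates of $E\{(U_1,tU_2)Y1_{T=t}\}$ are multiples of $E\{(\delta+x)(1-\delta x)\}=\delta-\delta=0$. ∎

**Proof of Theorem 3.** It suffices to treat $d=2$ with $X=(1,T)^T$. For larger $d$, append independent fair signs with zero coefficient functions; this adds eigenvalues equal to one to $Q$.

Take an instance of Conjecture 1 with

$$k=\lceil n^{1/2-\epsilon}\rceil,\qquad L=\lceil2n/k\rceil,\qquad k'=n^6,\qquad p=2n^{13}.$$

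Then $N=kL\ge2n$, $k=o(\sqrt N)$ and $k'=o(\sqrt p)$. Split the columns into two fixed halves. Under $H_1$, let $S_1,S_2$ be the planted columns in the two halves. With probability $1-o(1)$, both have size at least $k'/3$, and we condition on such a pair $S=(S_1,S_2)$.

*Step 1: Gaussian entries.* Put $\tau=1/\log n$ and

$$w(x)=\big(e^{\tau x-\tau^2/2}-1\big)1\{|x-\tau/2|\le1/(2\tau)\}.$$

Then $|w|<1$, and symmetry about $\tau/2$ gives $\int w\varphi=0$. Independently replace each one in $A$ by a draw from $(1+w)\varphi$, and each zero by a draw from $(1-w)\varphi$.

A fair bit becomes exactly $N(0,1)$. The law of a planted entry is within $Ce^{-c\log^2n}$ of $N(\tau,1)$ in total variation. At total cost $o(1)$, we may therefore treat the planted entries as $N(\tau,1)$.

*Step 2: observations.* Do the following independently for each block of rows. Draw $L$ independent uniform pairs $(T_i,Y_i)$. Given these, draw independent vectors $U_{ij}$, $1\le i,j\le L$, from the conditional law of $U$ given $(T,Y)=(T_i,Y_i)$ in Lemma A.3. For $l=1,2$, form the $L\times L$ matrix

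$$H_l=(U_{ij,l})_{i,j}\big/(C_0\sqrt L).$$

By Lemma A.3, its entries are conditionally independent, centered and bounded. For a suitable absolute constant $C_0$, we thus have $\|H_l\|_{\rm op}\le1$ except with probability $2e^{-L}$ (Vershynin, 2018, Theorem 4.4.5). A failure in any block has probability $o(1)$, and in that case we return arbitrary data.

Replace each column $G\in\mathbb R^L$ of the block that lies in half $l$ by

$$H_lG+(I-H_lH_l^T)^{1/2}G',$$

where $G'$ is a fresh standard normal vector. Let $Z_i$ be the $i$th resulting row.

Given the matrices and the planted positions, the new columns are independent. An unplanted column is $N(0,I)$. If $j$ is the planted row of the block, a planted column in half $l$ is normal with covariance $I$ and mean $\theta(U_{ij,l})_{i\le L}$, where $\theta=\tau/(C_0\sqrt L)$. For this $j$, the triples $(T_i,Y_i,U_{ij})$, $i\le L$, are i.i.d. from the law in Lemma A.3.

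Up to total variation $o(1)$, the output therefore consists of $N$ i.i.d. observations. Under $H_0$, their law $P_0$ has $Z\sim N(0,I_p)$ independent of $(T,Y)$; it belongs to $\mathcal P$ with $\mu=0$. Under $H_1$,

$$Z=\theta(U_11_{S_1}+U_21_{S_2})+\xi,\tag{A.5}$$

where $\xi\sim N(0,I_p)$ is independent of $(T,Y,U)$.

*Step 3: an exact member of $\mathcal P$.* Put $\beta_l=1_{S_l}/(\theta|S_l|)$. For large $n$,

$$\|\beta_l\|_1=1/\theta\le B,\qquad Z^T\beta_l=U_l+\xi^T\beta_l,\qquad \operatorname{Var}(\xi^T\beta_l)\le3n^{-5}.$$

Define $P_S$ as follows. Draw $(T,U)$ as before. Draw $\xi$ conditionally on $\max_l|\xi^T\beta_l|\le n^{-2}$, and form $Z$ by (A.5). Finally draw $Y=\pm1$ with mean $m_1(Z^T\beta_1)+Tm_2(Z^T\beta_2)$.

The conditioning removes probability at most $4e^{-n/6}$, and the mean of $Y$ changes by at most $2\lambda n^{-2}$. So $P_S^{\otimes N}$ is within $o(1)$ of the output law in total variation.

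The law $P_S$ satisfies (1) and (C1). Since $|E(T\mid Z)|\le\delta$, the eigenvalues of $Q(Z)$ lie in $[1-\delta,1+\delta]$. Conditions (C2)–(C4) thus hold for some $M_0$ not depending on $n$. By Lemma A.3(a), $\sum_l\operatorname{Var}\mu_l(Z)\ge c_0$ for a constant $c_0>0$ and all large $n$.

A test as in (i), applied to the output, would now have error sum at most $1/4+o(1)$ for the planted problem. This contradicts Conjecture 1.

*Step 4: estimation.* Suppose that $\widetilde\mu$ has maximal risk below $c_1=c_0/(40M_0^6)$ for all large $n$. Compute it from the first $n$ observations, and project its values onto the ball of radius $M_0$. Under $P_S$, Markov's inequality gives $\|\widetilde\mu-\mu\|\le\sqrt{c_0}/(2M_0^3)$ with probability at least $0.9$.

Average $YX^T\widetilde\mu(Z)$ over the next $n$ observations. Given the first sample, this average has variance $O(1/n)$, and its mean under $P_0$ is zero. Under $P_S$, on the event above, its mean is

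$$E\,\mu^TQ\widetilde\mu\ge M_0^{-1}\|\mu\|^2-M_0^2\|\mu\|\,\|\widetilde\mu-\mu\|\ge\frac{c_0}{2M_0}.$$

Thresholding at $c_0/(4M_0)$ gives error sum at most $0.1+o(1)$. This again contradicts Conjecture 1. ∎

The following lemma is a form of the hidden direction argument of Diakonikolas, Kane and Stewart (2017).

**Lemma A.4.** *Let $(X,Y)$ take finitely many values. Suppose that, given $(X,Y)$, a real variable $U$ has a bounded, compactly supported density whose first $J$ moments are those of $N(0,1)$. For a unit vector $v$, let $P_v$ be the law of $(Y,X,Z)$ with $Z=Uv+(I-vv^T)\xi$, where $\xi\sim N(0,I_p)$ is independent of $(X,Y,U)$. Let $P_0$ be the law with $Z=\xi$.*

*For each $\epsilon>0$ there is $\epsilon'>0$ such that, for large $p$ and $n\le p^{(J+1)/2-\epsilon}$, testing $P_0$ against $\{P_v\}$ requires at least $\exp(p^{\epsilon'})$ statistical queries.*

*Proof.* Inner products and norms are in $L_2(P_0)$. Put $D_v=dP_v/dP_0-1$. The number $\chi=\|D_v\|^2$ is finite and does not depend on $p$ or $v$. The Hermite expansion of $D_v$ in $v^TZ$ starts at degree $J+1$, so

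$$|\langle D_v,D_{v'}\rangle|\le\chi|v^Tv'|^{J+1}.$$

Fix a query $\phi$, and put $a=P_0\phi$, $b=P_v\phi$ and $x=|a-b|$. If $a$ is not a valid answer under $P_v$, then $x>1/n$ and $nx^2>b(1-b)$. In that case

$$\|\phi-a\|^2\le a(1-a)\le b(1-b)+x<2nx^2.$$

Let $\mathcal V$ be the set of such $v$ with a given sign of $b-a$. Suppose it has uniform measure $\nu>0$, and let $\bar D$ be the average of $D_v$ over $\mathcal V$. Since $b-a=\langle\phi-a,D_v\rangle$, the Cauchy–Schwarz inequality gives $\|\bar D\|^2\ge1/(2n)$.

For uniform $v$ and fixed $v'$, we have $P(|v^Tv'|>t)\le2e^{-pt^2/2}$. Hence

$$\frac1{2n}\le\chi\left(t^{J+1}+\frac{2e^{-pt^2/2}}{\nu}\right).$$

Taking $t=(4n\chi)^{-1/(J+1)}$ yields $\nu\le8n\chi e^{-pt^2/2}$. Here $pt^2$ is at least a constant multiple of $p^{2\epsilon/(J+1)}$.

Choose $\epsilon'<2\epsilon/(J+1)$, and answer each query by its mean under $P_0$. Given the algorithm's internal randomness, its queries are then fixed. If there are at most $\exp(p^{\epsilon'})$ of them, all the answers are also valid under $P_v$ for a fraction $1-o(1)$ of directions. The algorithm cannot be correct with probability $2/3$ under both hypotheses. ∎

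**Proof of Theorem 4.** We build a law to which Lemma A.4 applies. Let $\mathbf e=d^{-1/2}(1,\dots,1)^T$. First choose a vector $r$ with positive entries whose angle $\vartheta$ with $\mathbf e$ satisfies

$$\cos\vartheta<\frac{\kappa-1}{\kappa+1}.\tag{A.6}$$

In case (i), choose $1<\lambda_1<\lambda_2<\lambda$ so that $\lambda_0=\lambda_2/\lambda_1$ still satisfies $(\sqrt\kappa-1)(\sqrt{\lambda_0}-1)>2$. Give $\lceil d/(1+\lambda_0)\rceil$ entries the value $\lambda_2$, and the rest the value $\lambda_1$. As $d\to\infty$, $\cos\vartheta\to2\sqrt{\lambda_0}/(1+\lambda_0)$. So (A.6) holds for $d\ge d_0$.

In case (ii), take $r$ close enough to $(1,0,\dots,0)^T$, whose angle with $\mathbf e$ has cosine $d^{-1/2}$.

*The multipliers.* Let $r_1,\dots,r_d$ be the cyclic shifts of $r$. Let $o_j$ be a unit vector orthogonal to $r_j$ in the plane spanned by $\mathbf e$ and $r_j$. Let $q_1,\dots,q_{d-1}$ be an orthonormal basis of $\mathbf e^\perp$.

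Draw a state $j$ uniformly from $\{1,\dots,d\}$. Given $j$, let $X$ be uniform on $\sqrt d\,\{o_j,q_1,\dots,q_{d-1}\}$, with mass function $p_j$. Then

$$E(XX^T\mid j)=I-\mathbf e\mathbf e^T+o_jo_j^T,$$

whose eigenvalues lie in $[1-\cos\vartheta,1+\cos\vartheta]$. The same is true of every mixture over states, so (A.6) gives (C2). Also, for every $x$,

$$\sum_jp_j(x)\,x^Tr_j=0.\tag{A.7}$$

Indeed, for $x=\sqrt d\,q_i$ this holds because $\sum_jr_j$ is parallel to $\mathbf e$. For other $x$, each term vanishes.

*The index and the response.* We construct below bounded, compactly supported densities $\nu_j$, a bounded function $g$ and admissible links $\widetilde m_l$ such that:

(a) each $\nu_j$ has the first $J$ moments of $N(0,1)$;

(b) $\int u^ig(u)\nu_j(u)\,du$ does not depend on $j$, for $0\le i\le J$;

(c) $(\widetilde m_l(u))_{l\le d}=g(u)r_j$ on the support of $\nu_j$.

Given $j$, draw $U\sim\nu_j$ independently of $X$. Put $m_l(u)=\eta\widetilde m_l(u/\eta)$, which has the same slopes as $\widetilde m_l$. Let $Y=\pm1$ have conditional mean $\sum_lm_l(\eta U)X_l$, where $\eta>0$ is small enough that this mean lies in $[-1/2,1/2]$.

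Let $q$ be a polynomial of degree at most $J$. By (a),

$$E\{q(U)1_{X=x}\}=P(X=x)\int q\varphi.$$

By (b), (c) and (A.7),

$$E\{q(U)Y1_{X=x}\}=\frac\eta d\sum_jp_j(x)\,x^Tr_j\int qg\nu_j=0.$$

So the hypothesis of Lemma A.4 holds, and $E(Y\mid X)=0$.

Each $P_v$ is then a VICM with $\beta_l=\eta v$, while $P_0$ has $\mu=0$. All these laws satisfy (C2) and (C3) for a fixed $M$, and they have $EZ=0$ and $\operatorname{Cov}(Z)=I_p$ because $J\ge2$ below. Under $P_v$, the law of $\mu(Z)$ is nondegenerate and does not depend on $p$ or $v$, which supplies $c_0$. It remains to arrange (a)–(c).

*Case (i).* Take $J=3$ and $g(u)=u$. For large $R$, put

$$x=R^{-2j},\qquad y=R^{2j},\qquad z=R^{2d+2+2j},\qquad \Gamma=R^{2d+1}.$$

There is a random variable $A_j$ on $\{x,y,z\}$ with $EA_j=1$ and $EA_j^2=\Gamma$. To see this, note that the three weights given by Lagrange interpolation are positive multiples of

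$$(y-1)(z-1)+\Gamma-1,\qquad x+z-xz-\Gamma,\qquad \Gamma-x-y+xy,$$

all of which are positive for large $R$.

Let $\nu_j$ be the density of $\omega\sqrt{A_j}\,V$. Here $\omega$ is a fair sign, $V$ is uniform on $[v_0,2v_0]$ with $EV^2=1$, and the three factors are independent. The first four moments are $0,1,0,\Gamma EV^4$, which proves (a) and (b).

The supports consist of intervals $\pm[v_0R^i,2v_0R^i]$, and different states use different integers $i$. Define $\widetilde m_l$ on these intervals by (c), interpolate linearly in the gaps, and use slope one outside. Every slope in a gap is within $\lambda/(R/2-1)$ of $\lambda_1$ or $\lambda_2$. So (C1) holds for large $R$, and Lemma A.4 proves (i).

*Case (ii).* Take $J=2K$. Partition $\{0,\dots,d^{J+1}-1\}$ into sets $I_1,\dots,I_d$ according to the base-$d$ digit sum modulo $d$. By Prouhet's theorem (see Wright, 1959), $\sum_{i\in I_j}q(i)$ does not depend on $j$ for any polynomial $q$ of degree at most $J$.

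Let $R$ be the ratio of the largest to the smallest entry of $r$. Put $\mathcal I_i=[b+2i+1,\,b+2i+2]$ and

$$\nu_j=\varphi1_{[-b,b]}+\eta_1\sum_{i\in I_j}R^{-i}1_{\mathcal I_i}+\pi_j1_{[-1,1]}.$$

Here $\pi_j$ is the unique polynomial of degree at most $J$ that makes the moments of orders $0,\dots,J$ equal to those of $N(0,1)$. It depends linearly on the moment defects that it corrects. If $b$ is large and then $\eta_1>0$ is small, we have $|\pi_j|\le\varphi(1)$ on $[-1,1]$. So $\nu_j$ is a density satisfying (a).

Set $g=0$ on $[-b,b]$ and $g=\eta_2R^i$ on $\mathcal I_i$. The integral in (b) is then the sum over $i\in I_j$ of a fixed polynomial in $i$ of degree at most $J$. This proves (b).

Finally, define the links by (c), interpolate linearly in the gaps, and extend them as constants outside. They are nondecreasing by the choice of $R$, and they are 1-Lipschitz for small $\eta_2>0$. Lemma A.4 with $\epsilon=1/2$ proves (ii). ∎
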